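\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}

\title[Moderate deviations for densities with a zero of infinite order]{A Phase Transition in the Zone of Moderate Deviation Probabilities for Densities with a Zero of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A shift parameter in $\R^d$ is estimated for a density that vanishes at one point like $\exp\{-|x|^{-\beta}\}$. The Fisher information is finite and the score has all moments. The large deviation principle for the maximum likelihood estimator is proved in the whole zone of moderate deviations. The normal approximation has the correct logarithmic asymptotics below the scale $n^{-1/(2+\beta)}$ and fails above it, where the rate function is given by an extremal problem for Riesz potentials. For a scalar information matrix this problem is solved for all $d$ and $\beta$. The resulting local Bahadur efficiency is expressed through a beta distribution and takes every value in $[1/4,1)$. Analogous theorems are obtained for Bayesian estimators and the posterior measure. At the critical scale the rate function can be non-monotone, and the posterior mean can have different asymptotics from the maximum likelihood estimator.
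\end{abstract}

\subjclass[2020]{62F12, 60F10, 62F15, 31B15}
\keywords{moderate deviation probabilities, maximum likelihood estimator, Bayes estimator, Bahadur efficiency, Riesz potential}

\maketitle

\tableofcontents

\section{Introduction}

Confidence sets are designed to have small error probabilities, and these probabilities are usually computed from the normal approximation. It therefore matters how far into the tails of an estimator this approximation keeps the right logarithmic asymptotics.

For maximum likelihood estimators, the theorems of \cite{arcones,ermakov2026,gao,inglot} all lead to the Gaussian rate function determined by the Fisher information. The weakest assumptions known to us are those of Ermakov \cite{ermakov2026}, who also treats Bayesian estimators and the posterior measure. They require moments of growing order for the likelihood ratio of neighboring parameter values. The corresponding lower bound on the probabilities needs only finite Fisher information \cite{ermakov2025}. For deviations of fixed size the maximum likelihood estimator need not be optimal \cite{kester}, but under the conditions of \cite{bahadur,shen} the loss disappears as the size tends to zero.

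The conditions of \cite{ermakov2026} are illustrated there by the shift family whose log-density has the singularity $-|x|^{a}$, $1/2<a\le1$. Such a singularity also gives finite Fisher information for every negative exponent $a=-\beta$. The density then has a smooth zero of infinite order. For instance, the reciprocal of a normal random variable has such a zero with $\beta=2$. What are the moderate deviation probabilities in this case? The theorems cited above do not apply, and the concentration inequalities of \cite{ih} give only the order of the logarithm.

We answer this question. An observation that falls near the zero of the density makes nearby parameter values unlikely, and acts on the log-likelihood as a repelling charge with potential $|t|^{-\beta}$. For large enough deviations, the most probable way to displace the estimator uses a cloud of such charges. We prove:

\begin{itemize}
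\item the large deviation principle for the maximum likelihood estimator below, at and above the critical scale $n^{-1/(2+\beta)}$;
\item an explicit formula for its efficiency above this scale, for all $d$ and $\beta$, when the information matrix is scalar;
\item the corresponding statements for Bayesian estimators and the posterior measure;
\item non-monotonicity of the rate function at the critical scale, and a difference there between the posterior mean and the maximum likelihood estimator, for $d=1$ and $\beta>2/3$.
\end{itemize}

We know of no earlier model of independent identically distributed observations with finite Fisher information in which such a transition has been found for these estimators.

The localization of the likelihood follows the method of Ibragimov and Has'minskii \cite{ih}. Conditioning on the absence of exceptional observations is used as in \cite{ermakov2025}. The extremal problem is solved with classical tools of Riesz potential theory \cite{bgr,landkof} if $d-2<\beta<d$. If $\beta\le d-2$, we use the idea behind the superposition principle for the $p$-Laplace equation \cite{brustad,crandall,lindqvist}.

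Section 2 describes the model and Section 3 states the results. Sections 4--7 contain the proofs.

Positive constants, which may change from line to line, are written $c$ and $C$. We write $1(A)$ and $\overline A$ for the indicator and the complement of an event, $\cl$ for closure, and $B(x,r)$ for an open Euclidean ball. All measures are nonnegative.

\section{Problem Statement. Main Assumptions}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with density $f(x-\theta)$, where $\theta$ lies in a bounded open set $\Theta\subset\R^d$. After a shift of the observations and of $\Theta$, the true value is $\theta_0=0\in\Theta$. We assume this throughout. For some $\beta>0$, let
\[
f(0)=0,\qquad f(x)=e^{-W(x)},\quad W(x)=|x|^{-\beta}+h(x),\quad x\ne0 .
\]
The following condition is in force in all statements.

\medskip
\textbf{F.} The function $h$ is twice continuously differentiable on $\R^d\setminus\{0\}$. Its Hessian $\nabla^2h$ is bounded on $\{|x|\ge1\}$ and is $o(|x|^{-\beta-2})$ as $x\to0$.
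\medskip

Examples are $c\exp\{-|x|^{-\beta}-|x-b|^2/2\}$ and, for $d=1$, the density $cx^{-2}\exp\{-|x|^{-\beta}\}$ of $1/Y$, where $Y$ has density $c\exp\{-|y|^\beta\}$.

We record some consequences of F. Integration along rays gives $h=o(|x|^{-\beta})$ and $\nabla h=o(|x|^{-\beta-1})$ at zero. Hence $f^a\in C^2(\R^d)$ for every $a>0$. Let $\varphi=\nabla W$ be the score. By Taylor's formula, $f(x)e^{-v^T\varphi(x)}\le Cf(x+v)$ for $|x|\ge2$, $|v|\le1$. Therefore
\begin{equation}\label{expmom}
\int_{|x|\ge2}e^{c|\varphi|}f\,dx<\infty ,
\end{equation}
and $\varphi(X_1)$ and $\nabla^2W(X_1)$ have all moments. The first and second derivatives of $f$ are integrable, so their integrals vanish. This gives
\[
\E\varphi(X_1)=0,\qquad \E\nabla^2W(X_1)=\E\varphi(X_1)\varphi(X_1)^T=:I .
\]
The Fisher information matrix $I$ is positive definite, since a density cannot be constant along a direction. Put
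\[
q(t)=\tfrac12t^TIt .
\]
As $\nabla f^{1/2}\in L_2$, the integral $\int(f^{1/2}(x-v)-f^{1/2}(x))^2dx$ equals $q(v)/2+o(|v|^2)$ as $v\to0$. It is continuous, and it is positive for $v\ne0$. So on every bounded set of $v$,
\begin{equation}\label{hell}
\int f^{1/2}(x-v)f^{1/2}(x)\,dx\le e^{-c|v|^2}.
\end{equation}

Thus the model is regular in the sense of the classical theory \cite{ih}. On the other hand, $\int f^\gamma(x-v)f^{1-\gamma}(x)dx=\infty$ for all $\gamma>1$ and $v\neq0$, so conditions B1 and B2 of \cite{ermakov2026} fail.

The size of the deviations is a sequence $u_n>0$ with $u_n\to0$ and $nu_n^2\to\infty$. Put
\[
s_n=nu_n^2,\qquad m_n=(nu_n^{2+\beta})^{-1}.
\]

\textbf{M.} The sequence $m_n$ tends to a limit $m\in\{\infty,1,0\}$.
\medskip

The three values correspond to deviations below, at and above the scale $n^{-1/(2+\beta)}$. Any other limit reduces to $m=1$ when $u_n$ is multiplied by a constant.

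For a measure $\mu$ on $\R^d$ and $z\in\R^d$, define functions with values in $[0,\infty]$ by
\[
U^\mu(t)=\int|t-y|^{-\beta}\mu(dy),\qquad V_{z,\mu}(t)=q(t-z)+U^\mu(t).
\]
They are lower semicontinuous. Let $\mathcal M_0$ be the class of all locally finite measures, $\mathcal M_1$ the subclass of sums of unit point masses (the empty sum included), and $\mathcal M_\infty=\{0\}$. The rate functions will be
\begin{equation}\label{J}
J_m(x)=\inf\Bigl\{V_{z,\mu}(0):\ z\in\R^d,\ \mu\in\mathcal M_m,\ V_{z,\mu}(x)=\min_tV_{z,\mu}(t)\Bigr\}.
\end{equation}
An admissible pair satisfies $V_{z,\mu}(0)\ge\max\{q(z),q(x-z)\}\ge q(x)/4$. Hence
\begin{equation}\label{order}
q/4\le J_0\le J_1\le J_\infty=q .
\end{equation}

\section{Main Results}

\subsection{Approximation of the logarithm of the likelihood ratio}

Put
\[
Z_n(v)=\prod_{i=1}^n\frac{f(X_i-v)}{f(X_i)},\qquad L_n(t)=-s_n^{-1}\log Z_n(u_nt).
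\]
Let $\rho_n=u_n^{1/(\beta+3)}$. We call an observation \emph{near} if $|X_i|\le\rho_n$ and \emph{far} otherwise. Define
\[
z_n=\frac{1}{nu_n}I^{-1}\sum_{\rm far}\varphi(X_i),\qquad
\mu_n=m_n\sum_{\rm near}\delta_{X_i/u_n},\qquad V_n=V_{z_n,\mu_n}.
\]
At the atoms of $\mu_n$ both $L_n$ and $V_n$ are infinite. The next theorem takes the place of local asymptotic normality.

\begin{theorem}\label{t:approx}
For $K,\varepsilon>0$, let $A_n(K,\varepsilon)$ be the event that
\begin{equation}\label{approx}
|L_n(t)-V_n(t)+V_n(0)|\le\varepsilon\,(1+V_n(t)+V_n(0))
\end{equation}
for all $|t|\le K$ other than the atoms of $\mu_n$. Then $s_n^{-1}\log P(\overline{A_n(K,\varepsilon)})\to-\infty$. Moreover, for every $a>0$,
\begin{equation}\label{cost}
\limsup_{n\to\infty}s_n^{-1}\log P(V_n(0)\ge a)\le-a .
\end{equation}
\end{theorem}

\subsection{Maximum likelihood estimator}

Let $\hat\theta_n$ be any measurable maximizer of $Z_n$ on $\cl\Theta$.

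\begin{theorem}\label{t:mle}
Let condition M hold. Then the sets $\{J_m\le a\}$ are compact. For every open set $\Omega\subset\R^d$ and every closed set $F\subset\R^d$,
\begin{align}
\liminf_{n\to\infty}s_n^{-1}\log P(\hat\theta_n\in u_n\Omega)&\ge-\inf_\Omega J_m,\label{lb}\\
\limsup_{n\to\infty}s_n^{-1}\log P(\hat\theta_n\in u_nF)&\le-\inf_FJ_m.\label{ub}
\end{align}
\end{theorem}

We now compute $J_0$. For $\beta<d$, put $\alpha=\min\{2,d-\beta\}$, and let $\xi$ have the beta distribution with density proportional to $v^{\beta/2-1}(1-v)^{\alpha/2-1}$ on $(0,1)$. For $\beta\ge d$, put $\xi=1$. Define
\begin{equation}\label{e}
e(d,\beta)=\min_{0\le r\le1/2}\frac{\E\max\{r^2,(1-r)^2\xi\}}{\E\xi}.
\end{equation}

\begin{theorem}\label{t:rate}
The inequality $J_0(x)<q(x)$ holds for every $x\ne0$. If $I$ is a multiple of the identity matrix, or if $\beta\ge d$, then
\begin{equation}\label{explicit}
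J_0(x)=e(d,\beta)\,q(x).
\end{equation}
\end{theorem}

The matrix $I$ is scalar if $d=1$ or if $f$ is spherically symmetric. For non-scalar $I$ and $\beta<d$ we have no closed form, and $J_0$ is given by \eqref{J}.

For $\beta\ge d$ we get $e=1/4$. The rate $q/4$ is the Chernoff exponent for testing $0$ against $u_nx$. For $\beta\le d-2$, formula \eqref{e} does not depend on the dimension:
\[
e(d,\beta)=\min_{s\ge1}\frac{s^2+2\beta^{-1}s^{-\beta}}{(1+s)^2}.
\]
For example, $e(3,1)=0.554\ldots$. In general, Jensen's inequality and the choice $r=1/2$ give
\[
(1+\sqrt{\E\xi})^{-2}\le e(d,\beta)\le(4\E\xi)^{-1},
\]
and $\E\xi=\beta/(\alpha+\beta)$ for $\beta<d$. The function $e(d,\cdot)$ is continuous, so in each dimension it takes every value in $[1/4,1)$.

\begin{corollary}\label{cor}
Let $I$ be scalar or let $\beta\ge d$. For every nonempty open set $\Omega$,
\begin{equation}\label{transition}
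\lim_{n\to\infty}\frac{\log P(I^{1/2}\hat\theta_n\in u_n\Omega)}{nu_n^2/2}=
\begin{cases}
-\inf_{x\in\Omega}|x|^2,& nu_n^{2+\beta}\to0,\\[2pt]
-e(d,\beta)\inf_{x\in\Omega}|x|^2,& nu_n^{2+\beta}\to\infty .
\end{cases}
\end{equation}
The local Bahadur efficiency of $\hat\theta_n$ equals $e(d,\beta)$, that is,
\begin{equation}\label{bahadur}
\lim_{u\downarrow0}\limsup_{n\to\infty}\Bigl|\frac{\log P(|I^{1/2}\hat\theta_n|>u)}{nu^2/2}+e(d,\beta)\Bigr|=0 .
\end{equation}
In contrast, in the whole zone of moderate deviations and for every $a>0$,
\begin{equation}\label{wilks}
\lim_{n\to\infty}s_n^{-1}\log P(\log Z_n(\hat\theta_n)>as_n)=-a .
\end{equation}
\end{corollary}

So the equivalence of the Wald and likelihood ratio statistics, proved in \cite{ermakov2026} under its conditions, does not hold here. Take a nominal error probability $\alpha_n$ with $n^{\beta/(2+\beta)}\ll|\log\alpha_n|\ll n$, and use chi-squared quantiles. The likelihood ratio confidence set then has error probability $\alpha_n^{1+o(1)}$, while the Wald set has $\alpha_n^{e(d,\beta)+o(1)}$. For the reciprocal of a centered normal variable, the transition occurs at $u_n\asymp n^{-1/4}$ and the exponent is $1/4$.

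Other estimators can avoid most of this loss. Let $d=1$ and $f(x)=c\exp\{-|x|^{-\beta}-(x-b)^2/2\}$, with variance $\sigma^2$. By dominated convergence, $I\sigma^2\to1$ as $b\to\infty$. The centered sample mean has the rate function $x^2/(2\sigma^2)$ in the whole zone \cite[Theorem 3.7.1]{dz}. For large $b$ it is therefore better than $\hat\theta_n$ above the critical scale.

\subsection{Bayesian estimator}

Let the prior density $\pi$ be continuous, bounded and positive on $\Theta$. Let $Q_n$ be the posterior measure, with density proportional to $Z_n\pi$ on $\Theta$. Fix $p>0$, and let $\tilde\theta_n$ be any measurable minimizer of $\int|t-\theta|^pQ_n(d\theta)$ over $t\in\cl\Theta$.

\begin{theorem}\label{t:bayes}
Let condition M hold. Then $\tilde\theta_n$ satisfies \eqref{lb} for all open sets, and \eqref{ub} for all closed sets with convex complement. If the sets $\{J_m\le a\}$ are convex, it satisfies \eqref{ub} for all closed sets. In particular, under the assumptions of Corollary \ref{cor}, relations \eqref{transition} and \eqref{bahadur} hold for $\tilde\theta_n$.
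\end{theorem}

The next theorem shows that convexity cannot be dropped. Let $d=1$ and put
\[
g(x)=Ix^2/8+(2/x)^\beta,\qquad x_0=2(\beta/I)^{1/(2+\beta)} .
\]
The point $x_0$ is the unique minimizer of $g$ on $(0,\infty)$, and $g(x_0)=(\frac14+\frac1{2\beta})q(x_0)$. Define $x_1>0$ by $q(x_1)=g(x_0)$. Then $x_1<x_0$ exactly when $\beta>2/3$.

\begin{theorem}\label{t:critical}
Let $\Theta\subset\R$ be an interval, $\beta>2/3$ and $u_n=n^{-1/(2+\beta)}$. Then $J_1=q$ near zero, and
\[
J_1(x)>J_1(x_0)=g(x_0)\qquad\text{for }x_1<x<x_0 .
\]
Let $\tilde\theta_n$ be the posterior mean $(p=2)$. For every nonempty open interval $\Omega$ with $\cl\Omega\subset(x_1,x_0)$,
\begin{equation}\label{differ}
\limsup_{n\to\infty}\frac{\log P(\hat\theta_n\in u_n\Omega)}{s_n}<-g(x_0)\le\liminf_{n\to\infty}\frac{\log P(\tilde\theta_n\in u_n\Omega)}{s_n}.
\end{equation}
\end{theorem}

Thus, at the critical scale, some larger errors of $\hat\theta_n$ are exponentially more probable than some smaller ones.

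\subsection{Concentration of the posterior measure}

The posterior measure obeys the same principle as $\hat\theta_n$, with no assumption of convexity.

\begin{theorem}\label{t:post}
Let condition M hold and let $0<c<1$. Then \eqref{lb} and \eqref{ub} remain true when the events in them are replaced by $\{Q_n(u_n\Omega)>c\}$ and $\{Q_n(u_nF)>c\}$, respectively.
\end{theorem}

\section{Proof of Theorem \ref{t:approx} and Auxiliary Estimates}

\subsection{Proof of \eqref{approx}}

Let $n$ be so large that $Ku_n<\rho_n/2$, and let $|t|\le K$. For the near observations,
\[
s_n^{-1}\sum_{\rm near}W(X_i-u_nt)=(1+\varepsilon_n(t))U^{\mu_n}(t),\qquad
|\varepsilon_n(t)|\le\sup_{0<|x|\le2\rho_n}|x|^\beta|h(x)|\to0 .
\]
For the far observations, Taylor's formula gives
\[
s_n^{-1}\sum_{\rm far}\bigl(W(X_i-u_nt)-W(X_i)\bigr)=q(t-z_n)-q(z_n)+R_n(t),
\]
where
\begin{gather*}
|R_n(t)|\le K^2\Bigl\|\frac1n\sum_{\rm far}\nabla^2W(X_i)-I\Bigr\|+\frac{K^2}n\sum_{\rm far}\omega_n(X_i),\\
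\omega_n(x)=\sup_{|v|\le Ku_n}\|\nabla^2W(x-v)-\nabla^2W(x)\| .
\end{gather*}
For $|x|>\rho_n$, both $\|\nabla^2W(x)\|$ and $\omega_n(x)$ are at most $C(1+|x|^{-\beta-2})$. By dominated convergence, the expectations of the two averages tend to $I$ and $0$. Their terms are bounded by $C\rho_n^{-\beta-2}$. Hoeffding's inequality therefore gives, for large $n$,
\[
P\Bigl(\sup_{|t|\le K}|R_n(t)|>\varepsilon\Bigr)\le C\exp\{-cn\rho_n^{2\beta+4}\}=C\exp\{-cs_n\rho_n^{-2}\}.
\]
Adding the near and far parts proves the first assertion.

\subsection{Proof of \eqref{cost}}

Fix $\lambda\in\R^d$ and $0<\gamma<1$. Since $\exp\{-c\rho_n^{-\beta}\}=o(u_n^2)$,
\begin{equation}\label{near}
\int_{|x|\le\rho_n}(1+|\varphi|^2)e^{\gamma|x|^{-\beta}}f\,dx=o(u_n^2).
\end{equation}
The function $u_n|\varphi|$ is uniformly bounded on $\{\rho_n<|x|<2\}$. Using this, \eqref{expmom}, \eqref{near} and $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}$, we get
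\begin{equation}\label{far}
\int_{|x|>\rho_n}e^{u_n\lambda^T\varphi}f\,dx=1+u_n^2q(\lambda)+o(u_n^2).
\end{equation}
By independence, \eqref{near} and \eqref{far} yield
\begin{equation}\label{mgf}
\E\exp\bigl\{s_n\bigl(\lambda^TIz_n-q(\lambda)+\gamma U^{\mu_n}(0)\bigr)\bigr\}=e^{o(s_n)} .
\end{equation}

Let $0<\varepsilon<a$. A sufficiently fine finite net $\Lambda$ in the ellipsoid $\{q\le a\}$ satisfies
\[
\max_{\lambda\in\Lambda}\bigl(\lambda^TIz-q(\lambda)\bigr)\ge\min\{q(z),a\}-\varepsilon,\qquad z\in\R^d .
\]
Inside the ellipsoid this follows from $\lambda^TIz-q(\lambda)=q(z)-q(z-\lambda)$. Outside, use the $\lambda$ chosen for the point where the segment $[0,z]$ meets the boundary.

Hence $V_n(0)\ge a$ implies $\lambda^TIz_n-q(\lambda)+\gamma U^{\mu_n}(0)\ge\gamma a-\varepsilon$ for some $\lambda\in\Lambda$. Apply Markov's inequality and \eqref{mgf}, and then let $\gamma\to1$ and $\varepsilon\to0$. This proves \eqref{cost}. \qed

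\subsection{Auxiliary estimates}

\begin{lemma}\label{l:gauss}
Let $N_n=o(n)$, $z\in\R^d$ and $\varepsilon>0$. Let $H_n(N_n,z,\varepsilon)$ be the event that all $X_i$ with $i>N_n$ are far and $|(nu_n)^{-1}I^{-1}\sum_{i>N_n}\varphi(X_i)-z|<\varepsilon$. Then
\[
P(H_n(N_n,z,\varepsilon))\ge\exp\{-s_n(q(z)+o(1))\}.
\]
\end{lemma}

\begin{proof}
By \eqref{near}, these observations are all far with probability $e^{-o(s_n)}$. Conditionally on this they are independent. By \eqref{far}, the conditional expectation of $\exp\{u_n\lambda^T\sum_{i>N_n}\varphi(X_i)\}$ is $\exp\{s_n(q(\lambda)+o(1))\}$ for every $\lambda$. The lower bound of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} completes the proof.
\end{proof}

\begin{lemma}\label{l:loc}
There are $c_0,C>0$ such that, for all $K>0$ and all $n$, the following event has probability at least $1-Ce^{-c_0K^2s_n}$:
\begin{equation}\label{loc}
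L_n(t)\ge c_0|t|^2\quad\text{whenever } |t|\ge K,\ u_nt\in\cl\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Put $k=d+1$, $Z(w)=Z_n(w/\sqrt n)$ and $S(w)=n^{-1/2}\sum_i\varphi(X_i-w/\sqrt n)$. The process $Y=Z^{3/(4k)}$ is continuously differentiable, and $|\nabla Y|\le Y|S|$ almost everywhere. For $w/\sqrt n$ in a fixed bounded set,
\[
\E\bigl[Y^k+|\nabla Y|^k\bigr]\le\bigl(\E Z^{1/2}\bigr)^{1/2}\bigl(\E[Z(1+|S|^k)^2]\bigr)^{1/2}\le Ce^{-c|w|^2}.
\]
Here the first factor is estimated by \eqref{hell}. After a change of measure, the second expectation equals $\E(1+|S(0)|^k)^2$, which is bounded by the Marcinkiewicz--Zygmund inequality.

On a unit cube, Sobolev's inequality gives $\sup Y^k\le C\int(Y^k+|\nabla Y|^k)$. Sum over the cubes of the unit lattice that meet $\sqrt n\cl\Theta$. For some $c_0>0$ we obtain
\[
\E\sup_{w\in\sqrt n\cl\Theta}e^{2c_0|w|^2}Z^{3/4}(w)\le C .
\]
If \eqref{loc} fails at $t$, the expression under the supremum exceeds $e^{c_0K^2s_n}$ at $w=s_n^{1/2}t$. It remains to apply Markov's inequality.
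\end{proof}

The next lemma reduces all the statistical statements to statements about the random set
\[
G_n(\eta)=\{t:\ V_n(t)\le\min V_n+\eta\}.
\]
Write $Q_n^*(A)=Q_n(u_nA)$.

\begin{lemma}\label{l:transfer}
Let $a,M>0$ and $0<\eta\le1$. There are numbers $\kappa_n\to0$ and events $D_n$ with $\limsup s_n^{-1}\log P(\overline D_n)\le-M$ such that, for large $n$, the following holds on $D_n\cap\{V_n(0)\le a\}$:
\begin{enumerate}
\item[(i)] $\hat\theta_n/u_n\in G_n(\eta)$;
\item[(ii)] $\int_{t\notin G_n(\eta)}(1+|t|)^pQ_n^*(dt)\le\kappa_n$;
\item[(iii)] $\tilde\theta_n/u_n$ is within distance $\kappa_n$ of the convex hull of $G_n(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V_n(0)\le a$, then $q(z_n)\le a$, and $q(t-z_n)\le a+1$ on $G_n=G_n(\eta)$. So there is a nonrandom $K$ with $G_n\subset B(0,K-1)$ and $c_0K^2\ge\max\{M,2\}$. Let $D_n$ be the intersection of the event \eqref{loc} with $A_n(K,\eta/(8a+8))$. All estimates below are uniform on $D_n\cap\{V_n(0)\le a\}$.

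Let $t_n$ minimize $V_n$, and put $l_n=V_n(t_n)-V_n(0)\le0$. Since $U^{\mu_n}(t_n)\le a$ and $m_n\ge1/s_n$, every atom of $\mu_n$ is at distance at least $(as_n)^{-1/\beta}$ from $t_n$. Hence $V_n\le V_n(t_n)+o(1)$ on the ball $B_n=B(t_n,s_n^{-2/\beta})$. By \eqref{approx} and \eqref{loc}, for large $n$,
\begin{align*}
L_n(t)&\le l_n+\eta/4, && t\in B_n,\\
L_n(t)&\ge l_n+3\eta/4, && |t|\le K,\ t\notin G_n,\\
L_n(t)&\ge l_n+3\eta/4+c_0|t|^2/2, && |t|\ge K,\ u_nt\in\cl\Theta .
\end{align*}
Since $B(0,Ku_n)\subset\Theta$ for large $n$, this proves (i). It also bounds the integral in (ii) by $Cs_n^{2d/\beta}e^{-\eta s_n/2}$, which tends to zero.

For (iii), fix $\delta>0$. Let $t$ be at distance at least $\delta$ from the convex hull of $G_n$, and let $t'$ be its projection onto this hull. For $v\in G_n$ we have $|t-v|^2\ge|t'-v|^2+\delta^2$ and $|t'-v|\le2K$. Thus $|t-v|^p-|t'-v|^p\ge c(\delta)>0$ on $G_n$. By (ii),
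\[
\int\bigl(|t-v|^p-|t'-v|^p\bigr)Q_n^*(dv)\ge c(\delta)(1-o(1))-o(1)>0 .
\]
As $u_nt'\in\Theta$, the point $u_nt$ does not minimize the posterior risk.
\end{proof}

\section{Proof of Theorem \ref{t:rate}}

\subsection{The strict inequality}

Let $x\ne0$ and $w=x/|x|$. The function $|t|^{-\beta}$ is nonnegative, and it is smooth near $w$. So there is $b>0$ such that
\[
b|w+v|^{-\beta}\ge b-b\beta w^Tv-q(v),\qquad v\in\R^d .
\]
For $r>0$ take $\mu=br^{2+\beta}\delta_{x-rw}$ and $z=x-b\beta rI^{-1}w$. Then
\begin{align*}
U^\mu(x+v)&\ge U^\mu(x)-b\beta rw^Tv-q(v),\\
q(x+v-z)&=q(x-z)+b\beta rw^Tv+q(v).
\end{align*}
So $x$ minimizes $V_{z,\mu}$. Finally, $V_{z,\mu}(0)=q(x)-b\beta r|x|+O(r^2)<q(x)$ for small $r$.

\subsection{The case $\beta\ge d$}

For $x\ne0$ take $z=x/2$ and
\[
\mu(dy)=\varepsilon\exp\{-|y|^{-1}-|y-x|^{-1}-|y-x/2|\}\,dy .
\]
The kernel is not locally integrable, so $U^\mu=\infty$ outside $\{0,x\}$. By symmetry, $U^\mu(0)=U^\mu(x)=C\varepsilon<\infty$. Thus $x$ minimizes $V_{z,\mu}$, and $J_0(x)\le q(x)/4+C\varepsilon$. Together with \eqref{order}, this gives $J_0=q/4$.

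\subsection{The case $\beta<d$}

The class $\mathcal M_0$ is a cone, so we may assume $q(t)=|t|^2/2$. For $r,s\ge0$ put
\begin{equation}\label{Phi}
\Phi_r(s)=\frac{\E\max\{r^2,s^2\xi\}}{2\E\xi}=\frac{s^2}2+\frac1{\E\xi}\int_0^r\rho\,P(s^2\xi\le\rho^2)\,d\rho .
\end{equation}
This function is nondecreasing in both arguments. It equals $r^2/(2\E\xi)$ for $s\le r$ and is strictly larger for $s>r$.

\begin{lemma}\label{l:potential}
If $V_{0,\mu}$ attains a finite minimum at a point $x$ with $|x|=r$, then $V_{0,\mu}(t)\ge\Phi_r(|t|)$ for all $t$. For every $r\ge0$ there is a finite measure $\nu_r$ such that $V_{0,\nu_r}$ attains its minimum at every point of the sphere $|t|=r$ and equals $\Phi_r(|t|)$ for $|t|\ge r$.
\end{lemma}

The lemma implies \eqref{explicit}. Indeed, let $(z,\mu)$ be admissible in \eqref{J}, with $V_{z,\mu}(0)<\infty$ and $x\neq0$. Write $|x-z|=r|x|$. After a translation, the lemma gives $V_{z,\mu}(0)\ge\Phi_{r|x|}(|z|)$. If $r>1/2$, this is at least $|x|^2\Phi_{1/2}(1/2)$. If $r\le1/2$, it is at least $|x|^2\Phi_r(1-r)$, because $|z|\ge(1-r)|x|$. The last value is attained by $z=(1-r)x$ and the translate of $\nu_{r|x|}$ by $z$. Hence
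\[
J_0(x)=|x|^2\min_{0\le r\le1/2}\Phi_r(1-r)=e(d,\beta)q(x).
\]

The lemma is trivial for $r=0$. Below, $r>0$ and $v_0=V_{0,\mu}(x)$, so that
\begin{equation}\label{obstacle}
U^\mu(t)\ge v_0-|t|^2/2\quad\text{for all }t,\qquad U^\mu(x)=v_0-r^2/2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:potential} for $d-2<\beta<d$]
We use M.~Riesz's formula for the equilibrium potential of a ball; see \cite{landkof} and, for this form, \cite[Corollary 2]{bgr}. It states that a closed ball with center $y_0$ and radius $\rho$ carries a finite measure $\gamma$, with density proportional to $(\rho^2-|y-y_0|^2)^{-\alpha/2}$, such that
\[
U^\gamma(t)=P(|t-y_0|^2\xi\le\rho^2),\qquad t\in\R^d .
\]
In particular, $U^\gamma\le1$ everywhere and $U^\gamma=1$ on the ball.

Let $\gamma_\rho$ be this measure for $y_0=0$, and put $\nu_r=(\E\xi)^{-1}\int_0^r\rho\gamma_\rho\,d\rho$. By \eqref{Phi}, $V_{0,\nu_r}(t)=\Phi_r(|t|)$ for all $t$. This proves the second assertion. (The measure $\nu_r$ is the known solution of the obstacle problem with a parabolic obstacle \cite{bik,cv}.)

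Define $R$ by $v_0=R^2/(2\E\xi)$, and let $\mathcal B=\cl B(0,R)$. By \eqref{obstacle}, $U^\mu\ge U^{\nu_R}$ on $\mathcal B$. The domination principle extends this inequality to all of $\R^d$. We recall its short proof in our case.

Fix $w\notin\mathcal B$. The inversion $y^*=w+(y-w)/|y-w|^2$ maps $\mathcal B$ onto a closed ball. Let $\gamma$ be the equilibrium measure of that ball, $\gamma'$ its image under the inversion, and $\sigma(dt)=|t-w|^\beta\gamma'(dt)$. The measure $\sigma$ is carried by $\mathcal B$. From $|y^*-t^*|=|y-t|/(|y-w||t-w|)$ we get
\[
U^\sigma(y)=|y-w|^{-\beta}U^\gamma(y^*)\le|y-w|^{-\beta},\qquad y\neq w,
\]
with equality on $\mathcal B$. Since $\nu_R$ is also carried by $\mathcal B$, Fubini's theorem gives
\[
U^\mu(w)\ge\int U^\sigma d\mu=\int U^\mu d\sigma\ge\int U^{\nu_R}d\sigma=\int U^\sigma d\nu_R=U^{\nu_R}(w).
\]

Thus $V_{0,\mu}(t)\ge\Phi_R(|t|)$ for all $t$. At $t=x$ this reads $R^2/(2\E\xi)\ge\Phi_R(r)$, which forces $r\le R$. Hence $V_{0,\mu}(t)\ge\Phi_r(|t|)$.
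\end{proof}

\begin{proof}[Proof of Lemma \ref{l:potential} for $\beta\le d-2$]
Now $P(\xi\le v)=v^{\beta/2}$ on $[0,1]$. By \eqref{Phi},
\[
\Phi_r(s)=\frac{r^2}2+\frac{r^2}\beta\quad(s\le r),\qquad
\Phi_r(s)=\frac{s^2}2+\frac{r^{2+\beta}}{\beta s^{\beta}}\quad(s\ge r).
\]
So the point mass $\nu_r=\beta^{-1}r^{2+\beta}\delta_0$ has the required properties. For the first assertion we show that, for $\rho>0$,
\begin{equation}\label{compare}
U^\mu\ge A\text{ on }\{|t|=\rho\}\quad\Longrightarrow\quad U^\mu(t)\ge A(\rho/|t|)^\beta\text{ for }|t|\ge\rho .
\end{equation}
This reflects the $p$-superharmonicity of Riesz potentials \cite{crandall,lindqvist}. We give a direct proof, using a linear form of the operator in \cite{brustad}.

Put $b=(d-2-\beta)/(\beta+1)\ge0$. For $t\ne0$ let
\[
\mathcal Lu(t)=\Delta u(t)+b\,\omega^T\nabla^2u(t)\,\omega,\qquad\omega=t/|t| .
\]
Since $(\beta+2)(1+b)=d+b$, we have $\mathcal L|t|^{-\beta}=0$. Let $k_\varepsilon(v)=(|v|^2+\varepsilon)^{-\beta/2}$. With $v=t-y$, the same identity gives
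\[
\mathcal Lk_\varepsilon(\cdot-y)(t)=\frac{\beta}{(|v|^2+\varepsilon)^{\beta/2+1}}\Bigl[(\beta+2)\frac{|v|^2+b(\omega^Tv)^2}{|v|^2+\varepsilon}-d-b\Bigr]<0 .
\]
The smooth functions $U_\varepsilon(t)=\int_{|y|\le1/\varepsilon}k_\varepsilon(t-y)\mu(dy)$ increase to $U^\mu$ as $\varepsilon\downarrow0$.

We may assume $A>0$. Let $0<A'<A$. By compactness, $U_\varepsilon>A'$ on the sphere $|t|=\rho$ for small $\varepsilon$. Then $u=U_\varepsilon-A'(\rho/|t|)^\beta$ is positive on this sphere, tends to zero at infinity, and satisfies $\mathcal Lu<0$. It has no local minimum in $\{|t|>\rho\}$, so it is nonnegative there. Letting $A'\uparrow A$ proves \eqref{compare}.

By \eqref{obstacle} and \eqref{compare} at $t=x$,
\[
(v_0-r^2/2)r^\beta\ge(v_0-\rho^2/2)\rho^\beta,\qquad0<\rho\le r .
\]
So the derivative of the right-hand side at $\rho=r$ is nonnegative, that is, $v_0-r^2/2\ge r^2/\beta$. For $|t|\le r$ this gives $V_{0,\mu}(t)\ge v_0\ge\Phi_r(|t|)$. For $|t|\ge r$, apply \eqref{compare} with $\rho=r$ and $A=r^2/\beta$.
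\end{proof}

\section{Proofs of Theorems \ref{t:mle}, \ref{t:bayes} and \ref{t:post}}

\subsection{Upper bounds}

We first show that problem \eqref{J} is stable.

\begin{lemma}\label{l:stable}
Suppose that either $\nu_k\in\mathcal M_m$ for all $k$, or $\nu_k/b_k\in\mathcal M_1$ for some positive numbers $b_k\to m$. Let $V^k=V_{w_k,\nu_k}$ satisfy $V^k(0)\le a$ and $V^k(t_k)\le\min V^k+o(1)$. Then the sequence $t_k$ is bounded, and each of its limit points $x$ satisfies $J_m(x)\le a$.
\end{lemma}

\begin{proof}
We have $q(w_k)\le a$ and $q(t_k-w_k)\le a+o(1)$, so both sequences are bounded. Pass to a subsequence with $t_k\to x$ and $w_k\to z$. Then $q(x)/4\le a$. If $m=0$ and $\beta\ge d$, Theorem \ref{t:rate} completes the proof.

In the other cases, note that the measures $(1+|y|)^{-\beta}\nu_k(dy)$ have mass at most $a$. Along a further subsequence they converge weakly on the compact space $\R^d\cup\{\infty\}$ to $(1+|y|)^{-\beta}\mu(dy)+\ell\delta_\infty$, where $\ell\ge0$. In particular, $\nu_k\to\mu$ vaguely, and hence $\mu\in\mathcal M_m$. (For $m=\infty$, the bound $U^{\nu_k}(0)\le a$ forces all atoms to leave every compact set.) Put $V=V_{z,\mu}$.

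The kernel $(1+|y|)^\beta|t-y|^{-\beta}$, set equal to $1$ at $y=\infty$, is jointly continuous with values in $[0,\infty]$. Truncating it from above, we obtain
\[
V(0)+\ell\le a,\qquad V(x)+\ell\le\liminf_kV^k(t_k)=\liminf_k\min V^k .
\]
It remains to show that $V(x)\le V(t)$ whenever $V(t)<\infty$.

Let $m\in\{1,\infty\}$. Then some closed ball around $t$ has $\mu$-measure zero, so for large $k$ it contains no atom of $\nu_k$. Hence $V^k(t)\to V(t)+\ell$, and $V(x)\le V(t)$.

Let $m=0$ and $\beta<d$. The average of the kernel over a ball $B(t,r)$ is a bounded continuous function of $y$. So the averages of $V^k$ over this ball converge to that of $V+\ell$, and $V(x)$ is at most the average of $V$. The average of $|\cdot-y|^{-\beta}$ over $B(t,r)$ is at most $C|t-y|^{-\beta}$, with $C$ independent of $r$. By dominated convergence, the average of $V$ tends to $V(t)$ as $r\to0$.
\end{proof}

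The lemma shows that the sets $\Gamma_a=\{J_m\le a\}$ are compact. Arguing by contradiction, we also see that for all $a,\delta>0$ there is $\eta\in(0,1]$ such that, for large $n$,
\begin{equation}\label{incl}
V_n(0)\le a\quad\Longrightarrow\quad G_n(\eta)\subset\Gamma_a+B(0,\delta).
\end{equation}

Let $F$ be closed and $0<a<\inf_FJ_m$. (If the infimum is zero, there is nothing to prove.) Choose $\delta$ smaller than the distance between $F$ and $\Gamma_a$. Apply \eqref{cost}, \eqref{incl} and Lemma \ref{l:transfer} with $M=a$. Outside an event of probability at most $\exp\{-s_n(a+o(1))\}$, we have $\hat\theta_n\notin u_nF$ and $Q_n(u_nF)\le\kappa_n$. This proves the upper bounds in Theorems \ref{t:mle} and \ref{t:post}.

Under either convexity assumption of Theorem \ref{t:bayes}, the convex hull of $\Gamma_a$ is a compact set disjoint from $F$. The same argument with Lemma \ref{l:transfer}(iii) gives the upper bound for $\tilde\theta_n$.

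\subsection{Lower bounds}

By Lemma \ref{l:transfer} with $M>a$, the lower bounds in all three theorems follow from the next lemma. One applies it with $B(x,2\delta)\subset\Omega$ and lets $a\downarrow J_m(x)$.

\begin{lemma}\label{l:lower}
For all $x\in\R^d$, $\delta>0$ and $a>J_m(x)$ there is $\eta\in(0,1]$ such that
\[
\liminf_{n\to\infty}s_n^{-1}\log P\bigl(V_n(0)\le a,\ G_n(\eta)\subset B(x,\delta)\bigr)\ge-a .
\]
\end{lemma}

\begin{proof}
Take an admissible $V=V_{z,\mu}$ in \eqref{J} with $V(0)<a$. Put $F=\R^d\setminus B(x,\delta)$.

\emph{Step 1: a strict minimum.} For $\lambda>1$ put $\tau=1-\lambda^{-2-\beta}$, $x'=\lambda x$ and $z'=\lambda((1-\tau)z+\tau x)$. Let $\mu'\in\mathcal M_m$ be the image of $\mu$ under $y\mapsto\lambda y$. Then
\[
V_{z',\mu'}(t)=\lambda^{-\beta}V(t/\lambda)+\tau q(t-x')-\tau(1-\tau)\lambda^2q(x-z).
\]
Hence $V_{z',\mu'}(t)\ge V_{z',\mu'}(x')+\tau q(t-x')$. For $\lambda$ close to $1$ we have $x'\in B(x,\delta)$ and $V_{z',\mu'}(0)<a$.

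\emph{Step 2: truncation.} The potential of $\mu'$ is finite at $0$ and $x'$, so $\mu'$ has no atoms there. Restrict $\mu'$ to compact sets increasing to $\R^d\setminus\{0,x'\}$. The corresponding functions are lower semicontinuous, are at least $q(\cdot-z')$, and increase to $V_{z',\mu'}$. Therefore their minima over $F$ converge to that of $V_{z',\mu'}$. Renaming, we obtain $z$, a number $\eta\in(0,1]$, and a measure $\mu\in\mathcal M_m$ with compact support not containing $0$ or $x'$, such that
\begin{equation}\label{gap}
V_{z,\mu}(0)<a,\qquad\min_FV_{z,\mu}>V_{z,\mu}(x')+2\eta .
\end{equation}

\emph{Step 3: choice of the sample.} Choose points $y_{n1},\dots,y_{nN_n}$ in the support of $\mu$ such that $m_n\sum_j\delta_{y_{nj}}\to\mu$ weakly. If $\mu=0$, take no points. If $m=1$, take the atoms of $\mu$ with their multiplicities. If $m=0$, take $N_n=\lfloor\mu(\R^d)/m_n\rfloor$ points whose empirical measures converge to $\mu/\mu(\R^d)$. In all cases $N_n=O(s_nu_n^\beta)$. Consider the event
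\[
E_n=H_n(N_n,z,\varepsilon)\cap\{|X_j-u_ny_{nj}|\le u_n^2,\ 1\le j\le N_n\}.
\]

Along any sequence of samples in $E_n$, we have $\mu_n\to\mu$ weakly, and the supports stay away from $0$ and $x'$. So $U^{\mu_n}\to U^\mu$ at these two points, and $\liminf U^{\mu_n}(t_n)\ge U^\mu(t)$ whenever $t_n\to t$. Also $|z_n-z|<\varepsilon$ and $V_n\ge q(\cdot-z_n)$. By \eqref{gap}, for small $\varepsilon$ and large $n$, the event $E_n$ implies $V_n(0)\le a$ and $\min_FV_n>V_n(x')+\eta$. The last inequality gives $G_n(\eta)\subset B(x,\delta)$.

The two events defining $E_n$ are independent. The second has probability
\[
\exp\Bigl\{-(1+o(1))\sum_j|u_ny_{nj}|^{-\beta}+O(N_n|\log u_n|)\Bigr\}=\exp\{-s_n(U^\mu(0)+o(1))\},
\]
because $u_n^\beta|\log u_n|\to0$. By Lemma \ref{l:gauss}, $P(E_n)\ge\exp\{-s_n(V_{z,\mu}(0)+o(1))\}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

Relation \eqref{transition} follows from Theorems \ref{t:mle} and \ref{t:rate}, since a continuous function has the same infimum on $\Omega$ and on $\cl\Omega$.

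Suppose that \eqref{bahadur} fails. Then the absolute value in it stays above a positive constant along some pairs $(n_k,v_k)$ with $v_k\to0$, $n_k$ increasing and $n_kv_k^{2+\beta}\ge k$. This contradicts \eqref{transition} for a sequence with $u_{n_k}=v_k$ and $m_n\to0$. Both arguments also apply to $\tilde\theta_n$.

For the upper bound in \eqref{wilks}, let $0<a'<a$, and take $K$ large and $\varepsilon$ small. The inequalities $V_n(0)\le a'$, \eqref{approx} and \eqref{loc} imply $-L_n(t)\le a'+\varepsilon(1+a')<a$ for all $t$ with $u_nt\in\cl\Theta$. Now use Theorem \ref{t:approx} and Lemma \ref{l:loc}, and let $a'\uparrow a$.

For the lower bound, take $z$ with $q(z)>a$. On $H_n(0,z,\varepsilon)\cap A_n(|z|+1,\varepsilon)$ we have $\mu_n=0$, and $-L_n(z_n)\ge(1-\varepsilon)q(z_n)-\varepsilon>a$ if $\varepsilon$ is small. Apply Lemma \ref{l:gauss} and let $q(z)\downarrow a$. \qed

\section{Proof of Theorem \ref{t:critical}}

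\subsection{The rate function}

Let $x>0$, and let $V=V_{z,\mu}$ be admissible for $J_1(x)$, with $V(0)<\infty$. Then $\mu$ has no atom at $0$ or $x$.

Suppose that $\mu$ has no atom in $(0,x)$. Then $V-q$ is convex on $[0,x]$. For $0<\lambda<1$,
\[
V(x)\le V((1-\lambda)x)\le\lambda V(0)+(1-\lambda)V(x)-\lambda(1-\lambda)q(x).
\]
Letting $\lambda\to0$ gives $V(0)\ge V(x)+q(x)\ge q(x)$.

Suppose that $\mu$ has an atom $y\in(0,x)$. Then, by convexity,
\[
V(0)\ge\tfrac12\bigl(V(0)+V(x)\bigr)\ge\tfrac12\bigl(q(z)+q(x-z)+y^{-\beta}+(x-y)^{-\beta}\bigr)\ge g(x).
\]

Thus $\min\{q,g\}\le J_1\le q$ on $(0,\infty)$. As $J_1$ is even, $J_1=q$ near zero. Put $r=x_0/2$. The function $q(v)+|v|^{-\beta}$ attains its minimum $g(x_0)$ at $v=\pm r$. So the pair $z=r$, $\mu=\delta_r$ shows that $J_1(x_0)=g(x_0)$. On $(x_1,x_0)$ the continuous function $\min\{q,g\}$ exceeds $g(x_0)$. This proves the assertions on $J_1$ and, by Theorem \ref{t:mle}, the first inequality in \eqref{differ}.

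\subsection{The posterior mean}

We move one near observation so that the posterior mass passes from one minimum of $V_n$ to the other.

Here $m_n=1$ and $s_n=u_n^{-\beta}$. Fix $x\in\Omega$ and $\tau>0$ with $3\tau<x<x_0-3\tau$. Put $Y=[r-\tau,r+\tau]$. The density of $y=X_1/u_n$ satisfies
\begin{equation}\label{dens}
u_nf(u_ny)\ge\exp\{-s_n((r-\tau)^{-\beta}+o(1))\},\qquad y\in Y .
\end{equation}
The event $H_n=H_n(1,r,\tau/3)$ depends only on $X_2,\dots,X_n$. On $H_n$, for $y\in Y$ and large $n$,
\[
V_n(t)=q(t-z_n)+|t-y|^{-\beta},\qquad V_n(0)\le a:=q(2r)+(r/2)^{-\beta}.
\]

Apply Lemma \ref{l:transfer} with this $a$, with $M=3a$ and with $\eta<\min\{1,I\tau^2/3\}$. Given $X_2,\dots,X_n$, let $S$ be the set of $y\in Y$ for which $D_n$ holds. Denote Lebesgue measure by mes. By \eqref{dens}, Fubini's theorem and Markov's inequality, for large $n$,
\[
P\bigl(\operatorname{mes}(Y\setminus S)>s_n^{-2}/2\bigr)\le2s_n^2e^{as_n}P(\overline D_n)\le e^{-as_n}.
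\]
By Lemma \ref{l:gauss}, the event $H_n'=H_n\cap\{\operatorname{mes}(Y\setminus S)\le s_n^{-2}/2\}$ has probability at least $\exp\{-s_n(q(r)+o(1))\}$.

Fix $X_2,\dots,X_n$ in $H'_n$, and let $T(y)=\tilde\theta_n/u_n$. We establish two properties of $T$, both uniform on $H_n'$.

First, let $y\in S$ and $y\le r-2\tau/3$. Then $z_n-y\ge\tau/3$. Since $q(v)+|v|^{-\beta}$ is minimal at $v=r$,
\[
V_n(y+v)-V_n(y+r)\ge I(z_n-y)(r-v)>\eta,\qquad v\le r-\tau .
\]
So $G_n(\eta)\subset(x_0-2\tau,\infty)$, and $T(y)>x$ for large $n$ by Lemma \ref{l:transfer}(iii). Symmetrically, if $y\in S$ and $y\ge r+2\tau/3$, then $G_n(\eta)\subset(-\infty,2\tau)$ and $T(y)<x$.

Second, let $y,y'\in S$ and $|y-y'|\le4s_n^{-2}$. Let $G$ be the union of the two corresponding sets $G_n(\eta)$. It is uniformly bounded. It is also separated from the segment between $y$ and $y'$ by a positive constant, because $V_n\le a+1$ on $G_n(\eta)$. Hence
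\[
|W(u_n(y-t))-W(u_n(y'-t))|\le Cs_n|y-y'|\to0,\qquad t\in G .
\]
So the two posterior measures, conditioned on $G$, have a density ratio tending uniformly to one. By Lemma \ref{l:transfer}(ii), the complement of $G$ contributes $o(1)$ to their masses and means. Therefore $T(y)-T(y')=o(1)$.

Divide $Y$ into intervals with lengths between $s_n^{-2}$ and $2s_n^{-2}$. Each of them meets $S$ in a set of measure at least $s_n^{-2}/2$. We have $T>x$ on the first of these sets and $T<x$ on the last. The oscillation of $T$ on any two consecutive sets is $o(1)$. So for large $n$, $T(y)\in\Omega$ on the whole of one of them. By \eqref{dens} and independence,
\[
P(\tilde\theta_n\in u_n\Omega)\ge\exp\{-s_n(q(r)+(r-\tau)^{-\beta}+o(1))\}.
\]
Let $\tau\to0$. Since $q(r)+r^{-\beta}=g(x_0)$, this proves the second inequality in \eqref{differ}. \qed

\end{document}
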